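# The Price of Trusting a Model in Online Tracking of Linear Systems with Adversarial Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what a model of the plant is worth in online tracking with adversarial disturbances. A controller has one regret guarantee $R(\theta)$ for each plant $\theta$ to which it may be connected. We characterize, up to a constant factor, all collections of guarantees that one controller can meet. For convex costs of quadratic growth, guarantees $R(\theta)\ge\sqrt T$ can be met together if and only if every two plants at distance $\varepsilon$ satisfy

$$\min\{R(\theta),R(\theta')\}\gtrsim\varepsilon^{-2}\qquad\text{or}\qquad\max\{R(\theta),R(\theta')\}\gtrsim\varepsilon T .$$

For strongly convex costs, $\log T$ replaces $\sqrt T$ and $\varepsilon^2T$ replaces $\varepsilon T$. Necessity holds for randomized controllers against an adversary that may react to past inputs. Sufficiency is attained deterministically.

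It follows that $\mathcal O(\sqrt T)$ regret on a nominal plant forces regret of order $T^{3/4}$ on nearby plants, although $T^{2/3}$ is attainable without the model. We also obtain the minimax regret of every set of models, and we show that $o(T^{2/3})$ regret is possible at each plant of a set exactly when the set is countable.

## 1 Introduction

Tracking controllers are designed from models, and models are rarely exact. The two classical designs respond differently to this fact. A feedforward controller computes its input from the model, so a model error becomes a tracking error. A controller with an internal model of the reference tracks exactly on a whole neighborhood of the nominal plant (Francis & Wonham, 1976; Huang, 2004).

Online control asks for more than asymptotic tracking. Adib Yaghmaie & Modares (2023) consider adversarial disturbances, general convex costs and an unknown reference generator. Their memory-augmented feedforward controller has a $\sqrt T$ regret rate against the best linear tracking policy, provided that the plant is known exactly. For an unknown plant, they point to identification by injected inputs, which leads to the rate $T^{2/3}$ (Hazan et al., 2020).

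A designer is usually between these two situations. There is a model, or a family of models, and it may be wrong. One would like the fast rate when the model is right and the slow rate otherwise. This would be the counterpart for regret of the robustness of the internal model.

In this paper, we show that no such controller exists, and we find what can be achieved instead. The designer may request any regret bound for each plant in any set. We prove that the requests can be met together exactly when they can be met two plants at a time, and we give the condition for a pair in closed form. Either both bounds are large enough to pay for telling the plants apart, or one is large enough to pay for confusing them.

The lower bound must hold for *every* pair of plants, so it cannot rest on a specially chosen hard system. The reference signal makes this possible. For any two plants, we construct a periodic reference and costs under which they prefer different feedforward gains. The disturbance hides the predictable part of their difference, and the cost charges for the unpredictable part.

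## 2 Related works

We first discuss regret guarantees under different kinds of model knowledge, and then work on competing guarantees.

### 2.1 Knowledge of the dynamics

**Known dynamics:** Agarwal et al. (2019) obtain $\tilde{\mathcal O}(\sqrt T)$ regret for convex costs, and Kumar et al. (2023) remove the logarithmic factors. Simchowitz (2020) obtains polylogarithmic regret for strongly convex costs. Xu (2026) treats general policy classes and obtains $\mathcal O(\log T)$ against state feedback under strong convexity.

**Unknown dynamics:** For convex costs, the rate $T^{2/3}$ is attained by Hazan et al. (2020), Simchowitz et al. (2020) and Chen & Hazan (2021), and for tracking by Niknejad et al. (2023). We know of no published lower bound above $\sqrt T$ in this case. The rate improves to $\sqrt T$ for strongly convex costs (Simchowitz, 2020) or stochastic noise (Cassel et al., 2022). For the stochastic linear quadratic regulator, $\sqrt T$ is locally optimal (Simchowitz & Foster, 2020), while partial knowledge of the plant can give logarithmic regret (Cassel et al., 2020).

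**Imperfect models:** Chen et al. (2021) bound the $\ell_2$-gain under misspecification. Lee et al. (2024) bound the regret of linear quadratic control with a misspecified model structure. These works do not characterize which regret guarantees are compatible.

### 2.2 Competing guarantees

**Frontiers and superefficiency:** Lattimore (2015) finds the Pareto frontier of regret across the arms of a bandit. In statistics, unusual accuracy at one parameter is paid for at nearby ones (Brown & Low, 1996), and countable exceptional sets appear in Cover (1973) and Vovk (2009). Our corollaries are control analogues of these phenomena.

**Techniques:** Our algorithm combines geometrically growing probes, as in Chen & Hazan (2021), with a stopping rule in the spirit of Lepski (1990). Lemma 3 is a version, without extra logarithms, of the sensitivity bounds of Simchowitz et al. (2020) and Simchowitz (2020). Its proof uses the weighted norms of Kumar et al. (2023), the trajectory averaging of Xu (2026), and a surrogate loss as in van Erven & Koolen (2016). The lower bounds use Le Cam's two-point method. Theorem 3 also uses the multi-scale random walk of Dekel et al. (2014).

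## 3 Tracking Problem with an Uncertain Model

*Notations and preliminaries:* The Euclidean and spectral norms are written $\|\cdot\|$. For sequences on $1,\dots,T$, the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_2$ sum over time. A filter $F=(F_j)_{j\ge0}$ acts by $(Fv)_k=\sum_{j=0}^{k-1}F_jv_{k-j}$, and $F^*$ is its adjoint on the horizon. Its gain in every $\ell_s$ norm is at most $\|F\|_1=\sum_j\|F_j\|$.

The symbols $c,C,c_1,C_0,\dots$ denote positive constants that depend only on the parameters $n,m,l,\kappa,\gamma,G_c,\mu$ introduced below. Unnumbered constants may change between lines. We take $T\ge3$, $\kappa\ge1$, $\gamma\in(0,1)$ and $\rho=1-\gamma$.

**Definition 1** *A gain $K$ is $(\kappa,\gamma)$-stable for $(A,B)$ if $\|K\|\le\kappa$ and $\|(A+BK)^j\|\le\kappa^2\rho^j$ for all $j\ge0$.*

### 3.1 Plants and Reference Signal

The plant $\theta=(A,B)$ evolves as

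$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_1=0,\tag{1}$$

with measured state $x_k\in\mathbb R^n$ and input $u_k\in\mathbb R^m$.

**Assumption 1 (dynamical system)** *A gain $K$ is given. The plant belongs to the set $\mathcal P$ of pairs for which $K$ is $(\kappa,\gamma)$-stable and $1/\kappa\le\|B\|\le\kappa$.*

**Assumption 2 (disturbance)** *For a known $\kappa_w\in(0,1]$, $\|w_k\|\le\kappa_w$.*

**Assumption 3 (reference signal)** *The measured reference $r_k\in\mathbb R^n$ is the output of an unknown autonomous linear system, and $\|r_k\|\le1$. We set $r_k=0$ for $k\le0$.*

Write $A_K=A+BK$ and $v_k=u_k-Kx_k$. Then

$$x=Gv+d,\qquad G_0=0,\quad G_j=A_K^{j-1}B,\qquad d_1=x_1,\quad d_{k+1}=A_Kd_k+w_k .\tag{2}$$

In particular, $\|d_k\|\le\kappa^2\kappa_w/\gamma$. The distance between two plants is

$$\operatorname{dist}(\theta,\theta')=\|G'-G\|_1 .$$

**Remark 1** *This distance is at most $C\|\theta-\theta'\|$. If $\theta$ is controllable, the reverse bound holds with a constant depending on $\theta$. Indeed, for $\Delta=G'-G$ we have $B'-B=\Delta_1$ and $(A_K'-A_K)G_j=\Delta_{j+1}-A'_K\Delta_j$. Controllability is not assumed below.*

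### 3.2 Regret Profiles

Let $e_k=x_k-r_k$ be the tracking error.

**Assumption 4 (cost function)** *Each $c_k(e,u)$ is convex, and its subgradients have norm at most $G_c(1+\|(e,u)\|)^{q-1}$. We consider two cases.*

- *Convex: $q\in[1,2]$. Set $p=1$ and $R_0=\sqrt T$.*
- *Strongly convex: $q=2$, each $c_k$ is $\mu$-strongly convex, and $G_c\ge2(1+\kappa)^4\mu$. Set $p=2$ and $R_0=\log T$.*

Quadratic growth, $q=2$, is the growth allowed by Adib Yaghmaie & Modares (2023). In both cases $R_0$ is the rate for a known plant.

The benchmark consists of the linear tracking policies

$$u_k=K_{fb}x_k+\sum_{j=0}^{l-1}L_jr_{k-j},\tag{3}$$

where $l\ge1$, $\|L_j\|\le\kappa$, and $K_{fb}$ is $(\kappa,\gamma)$-stable for the true plant. This is the form in Corollary 1 of Adib Yaghmaie & Modares (2023), with bounded gains. The regret is

$$\mathrm{Regret}=\sum_{k=1}^Tc_k(e_k,u_k)-\inf_\pi\sum_{k=1}^Tc_k(e_k^\pi,u_k^\pi),$$

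where each policy $\pi$ is run on the realized references, costs and disturbances.

The environment selects $c_k$ and $w_k$ before $u_k$ is chosen. It may use the past and its own randomness. The controller may randomize, and it sees $c_k$ after acting. An environment is *oblivious* if it draws all its sequences in advance.

**Definition 2** *A profile on a set $\mathcal S\subseteq\mathcal P$ is a function $R:\mathcal S\to[R_0,\infty)$. A controller achieves $R$ if, for every $\theta\in\mathcal S$ and every environment, $\mathrm{Regret}\le R(\theta)$ with probability at least $3/4$.*

The controller knows $T$, $\mathcal S$ and $R$, but not $\theta$.

*Problem 1* (Value of a Model): Determine all profiles that some controller achieves.

## 4 Properties of Nearby Plants

Throughout this section, $\theta,\theta'\in\mathcal P$, $\Delta=G'-G$ and $\varepsilon=\|\Delta\|_1$. Let $N=2n+1$. For a filter $F$, define its folded coefficients by $\tilde F_i=\sum_{j\equiv i\ (\mathrm{mod}\ N)}F_j$.

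The first lemma says that any difference between plants appears both in a short experiment and in a periodic one.

**Lemma 1** *Let $C_0=(2/\gamma)^{2n}$. For $F=\Delta$ and for $F=G$,*

$$\|F\|_1\le C_0\sum_{j=1}^{2n}\|F_j\|,\qquad\|F\|_1\le C_0\sum_{i=0}^{N-1}\|\tilde F_i\| .$$

*Proof:* See Appendix A.

The next lemma supplies the reference used in the lower bounds.

**Lemma 2** *Let $\varepsilon>0$. There are a unit vector $b\in\mathbb R^m$ and an $N$-periodic sequence $(\sigma_k)_{k\in\mathbb Z}$, with $c\le|\sigma_k|\le1$, such that $V_k=\sigma_kb$ has the following properties.*

1. *The periodic response $X_k=\sum_{j\ge1}G_jV_{k-j}$ satisfies $\|X_k\|\ge c$ for all $k$.*
2. *Some sequence $\varphi$ with $\|\varphi_k\|\le1$ satisfies $\langle\varphi,\Delta V\rangle\ge c_1\varepsilon T-C$.*

*Proof:* See Appendix A.

By the first property, the state always records which feedforward gain has been in use. A cost on the current state and input can therefore charge for changing that gain.

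Finally, we bound the cost of acting on a wrong model.

**Lemma 3** *For each $\hat\theta\in\mathcal P$ there is a deterministic controller $\mathrm{CE}(\hat\theta)$ whose regret on any $\theta\in\mathcal P$, over at most $T$ steps, is at most*

$$C\big(R_0+\operatorname{dist}(\theta,\hat\theta)^p\,T\big).$$

*This also holds when the controller and the benchmark start from a common state of norm at most $1+\kappa^2/\gamma$.*

*Proof:* See Appendix B.

## 5 Probe-and-commit tracking algorithm

The following condition answers Problem 1.

**Definition 3** *A profile $R$ is admissible if all $\theta,\theta'\in\mathcal S$ with $\varepsilon=\operatorname{dist}(\theta,\theta')>0$ satisfy*

$$\min\{R(\theta),R(\theta')\}\ge(\kappa_w/\varepsilon)^q\qquad\text{or}\qquad\max\{R(\theta),R(\theta')\}\ge\varepsilon^pT .\tag{4}$$

### 5.1 The algorithm

A model $(\hat A,\hat B)$ is *consistent* if $\|x_{k+1}-\hat Ax_k-\hat Bu_k\|\le\kappa_w$ for every recorded transition. Let $\iota_1,\iota_2,\dots$ cycle through the standard basis of $\mathbb R^m$.

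In **Line 3** of Algorithm 1, the plant is probed by impulses of growing size. In **Line 4**, probing stops once its cost reaches the guarantee requested for some consistent model. In **Line 5**, the probes are allowed to decay. Their response after $j$ further steps is at most $C\Gamma^i\rho^j$, and we choose $C_2$ so that it is at most one from the last waiting step on. In **Line 6**, the selected model is used for the remaining time.

---

**Algorithm 1** Probe-and-commit tracking, stopped at time $T$

1: **Initialize:** $\Gamma=4nmC_0$ and $C_1=2\kappa^2\Gamma^m/\gamma$.
2: **for** $i=1,2,\dots$ **do**
3: &emsp; Apply $v=\Gamma^i\iota_i$ for one step and $v=0$ for $2n-1$ steps.
4: &emsp; If a consistent $\hat\theta\in\mathcal S$ has $R(\hat\theta)<(\Gamma^i/C_1)^q$, select one and leave the loop.
5: Apply $v=0$ for $\lceil C_2i\rceil$ steps.
6: Run $\mathrm{CE}(\hat\theta)$.

---

### 5.2 Regret Analysis

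Assumptions 1–4 hold from now on. The constants do not depend on $T$, $\kappa_w$, $\mathcal S$ or $R$.

**Theorem 1** *If $R$ is admissible, Algorithm 1 satisfies $\mathrm{Regret}\le CR(\theta)$ for every $\theta\in\mathcal S$ and every realization of the environment.*

*Proof:* See Appendix C.

**Theorem 2** *If some controller achieves $R$, then $CR$ is admissible. In the strongly convex case, or if the controller is deterministic, it is enough that it achieves $R$ against oblivious environments.*

*Proof:* See Appendix D.

The remaining combination is a randomized controller, convex costs and an oblivious environment. Here the characterization holds up to logarithms if the costs may charge for changes of the input, as tracking costs often do.

**Theorem 3** *In the convex case, allow $c_k$ to depend on $(e_k,u_k,e_{k-1},u_{k-1})$, with Assumption 4 imposed on this vector. Then Theorem 1 still holds. If a controller achieves $R$ against oblivious environments, then $C(\log T)^3R$ is admissible.*

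*Proof:* See Appendix E.

**Remark 2** *The costs of Theorem 3 are ordinary costs for a plant whose state also stores the previous state and input. We do not claim the oblivious lower bound for all pairs of plants without this extension.*

**Remark 3** *The constants are not optimized and grow rapidly with the dimensions. Line 4 is a search over $\mathcal S$, and we make no claim of efficiency for an arbitrary profile.*

## 6 Consequences

The two thresholds in equation 4 meet at the distance $\varepsilon_*$, where both equal $R_*$:

$$\varepsilon_*=(\kappa_w^q/T)^{1/(p+q)},\qquad R_*=(\kappa_w^pT)^{q/(p+q)} .$$

The three corollaries below are proved in Appendix F.

### 6.1 A nominal model

**Corollary 1** *Fix $\theta_0\in\mathcal S$ and $R_{\rm nom}\in[R_0,R_*]$. Write $\varepsilon(\theta)=\operatorname{dist}(\theta,\theta_0)$ and $\varepsilon_{\rm nom}=\kappa_wR_{\rm nom}^{-1/q}$.*

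1. *Every achievable profile with $R(\theta_0)=R_{\rm nom}$ satisfies $\max\{R_{\rm nom},R(\theta)\}\ge c\,\varepsilon(\theta)^pT$ whenever $\varepsilon(\theta)\le c\,\varepsilon_{\rm nom}$.*
2. *One controller has regret at most $C(R_{\rm nom}+\varepsilon(\theta)^pT)$ when $\varepsilon(\theta)\le2\varepsilon_{\rm nom}$, and at most $CR_*$ otherwise.*

*If $\mathcal S$ is connected and reaches distance $\varepsilon_{\rm nom}$ from $\theta_0$, the best worst-case guarantee compatible with $R_{\rm nom}$ is therefore*

$$\Theta\big(\kappa_w^p\,T\,R_{\rm nom}^{-p/q}\big).$$

Large model errors are detected, and very small ones are harmless. The largest regret comes from errors just below the detection threshold.

As an example, take the system simulated by Adib Yaghmaie & Modares (2023), with an uncertain actuator gain:

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=(1+s)I,\qquad|s|\le\tfrac14 .$$

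Assumption 1 holds with $K=-A$, $\kappa=2$ and $\gamma=1/2$, and the distance is comparable to $|s-s'|$. Table 1 gives the rates from Corollaries 1 and 2.

Table 1: Orders of regret for fixed $\kappa_w$. The last column is the best possible when the known-model rate is required at $s=0$.

| Costs | Known model | Minimax over $s$ | Worst case when the model is trusted |
|---|---|---|---|
| Convex, globally Lipschitz | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| Convex, quadratic growth | $\sqrt T$ | $T^{2/3}$ | $T^{3/4}$ |
| Strongly convex | $\log T$ | $\sqrt T$ | $T/\log T$ |

### 6.2 An arbitrary set of models

**Corollary 2** *The smallest achievable constant profile on $\mathcal S$ is, up to a constant factor,*

$$R_0+\sup_{\theta,\theta'\in\mathcal S}\min\big\{(\kappa_w/\varepsilon)^q,\ \varepsilon^pT\big\},\qquad\varepsilon=\operatorname{dist}(\theta,\theta').$$

*If $\mathcal S$ is connected with diameter $D$, this equals $R_0+\min\{D^pT,R_*\}$.*

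For a connected set, only the diameter matters. One uncertain real parameter that affects $G$ gives the same rate as a fully unknown plant.

The formula also shows that the disturbance is what makes robustness costly. For convex costs with $q=2$, the rate $\sqrt T$ is attainable on a connected set of fixed positive diameter exactly when $\kappa_w=\mathcal O(T^{-1/4})$.

### 6.3 Rates at individual plants

One might hope to escape these bounds by letting the constant depend on the plant. This helps only on a countable set.

**Corollary 3** *Fix $\kappa_w$, let $q>1$, and identify plants at distance zero. The following are equivalent.*

1. *$\mathcal S$ is countable.*
2. *There are achievable profiles $R_T$, one for each horizon, with $R_T(\theta)=\mathcal O(R_0)$ for every $\theta\in\mathcal S$.*
3. *There are achievable profiles with $R_T(\theta)=o(R_*)$ for every $\theta\in\mathcal S$.*

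## 7 Conclusion

We have characterized the regret guarantees that one tracking controller can offer across any set of linear plants with a common stabilizing gain. A condition on pairs of plants is necessary and sufficient up to a constant factor. Unlike asymptotic tracking, the known-model regret rate does not extend to a neighborhood of the nominal plant when the costs grow superlinearly. The sharp dependence on dimension and the case excluded in Remark 2 remain open.

## References

F. Adib Yaghmaie and H. Modares. Online optimal tracking of linear systems with adversarial disturbances. *TMLR*, 2023.

N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh. Online control with adversarial disturbances. *ICML*, 2019.

L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 1996.

A. Cassel, A. Cohen, and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. *ICML*, 2020.

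A. Cassel, A. Cohen, and T. Koren. Rate-optimal online convex optimization in adaptive linear control. arXiv:2206.01426, 2022.

X. Chen, U. Ghai, E. Hazan, and A. Megretski. Robust online control with model misspecification. arXiv:2107.07732, 2021.

X. Chen and E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.

T. M. Cover. On determining the irrationality of the mean of a random variable. *Annals of Statistics*, 1973.

O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

B. A. Francis and W. M. Wonham. The internal model principle of control theory. *Automatica*, 1976.

E. Hazan, S. Kakade, and K. Singh. The nonstochastic control problem. *ALT*, 2020.

J. Huang. *Nonlinear Output Regulation: Theory and Applications*. SIAM, 2004.

R. Kumar, S. Dean, and R. Kleinberg. Online convex optimization with unbounded memory. *NeurIPS*, 2023.

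T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

B. D. Lee, A. Rantzer, and N. Matni. Nonasymptotic regret analysis of adaptive linear quadratic control with model misspecification. arXiv:2401.00073, 2024.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.

N. Niknejad, F. Adib Yaghmaie, and H. Modares. Online reference tracking for linear systems with unknown dynamics and unknown disturbances. *TMLR*, 2023.

M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. *NeurIPS*, 2020.

M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.

M. Simchowitz, K. Singh, and E. Hazan. Improper learning for non-stochastic control. *COLT*, 2020.

T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.

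V. Vovk. Superefficiency from the vantage point of computability. *Statistical Science*, 2009.

Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Identify a filter with its power series, and let

$$\chi(z)=\det(I-zA_K)\det(I-zA_K').$$

All eigenvalues of $A_K$ and $A_K'$ have modulus at most $\rho$. Hence $\|\chi\|_1\le2^{2n}$ and $\|1/\chi\|_1\le\gamma^{-2n}$, so that $\|F\|_1\le\gamma^{-2n}\|\chi F\|_1$.

Since $G(z)=z(I-zA_K)^{-1}B$, the series $\chi F$ is a polynomial of degree at most $2n$. Its coefficients involve only $F_1,\dots,F_{2n}$. This gives $\|\chi F\|_1\le2^{2n}\sum_{j\le2n}\|F_j\|$, and the first bound follows.

Folding turns products into cyclic convolutions, and it leaves a polynomial of degree less than $N$ unchanged. Hence also $\|\chi F\|_1\le2^{2n}\sum_i\|\tilde F_i\|$. ∎

*Proof of Lemma 2:* We use one elementary fact. Given a bounded number of linear maps on a space of bounded dimension, some unit vector attains at least a fraction $c$ of the norm of each. Indeed, by a union bound, a uniformly random unit vector has a component of size at least $c$ along each top singular vector with positive probability.

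Apply this to the maps $b\mapsto(\tilde G_ib)_i$ and $b\mapsto(\tilde\Delta_ib)_i$. By Lemma 1 and $\|G\|_1\ge1/\kappa$, we obtain a unit $b$ with

$$\max_i\|\tilde G_ib\|\ge c,\qquad\max_i\|\tilde\Delta_ib\|\ge c\varepsilon .$$

Let $Y_k=\sum_{j\ge1}\Delta_jV_{k-j}$. Apply the fact again to the $2N+1$ maps that send $\sigma\in\mathbb R^N$ to $\sigma_k$, to $X_k$ and to $Y_0$. This gives $|\sigma_k|\ge c$, $\|X_k\|\ge c$ and $\|Y_0\|\ge c\varepsilon$.

Set $\varphi_k=Y_k/\varepsilon$, so that $\|\varphi_k\|\le1$. Since $\|(\Delta V)_k-Y_k\|\le C\rho^k$ and $\varepsilon\le C$,

$$\langle\varphi,\Delta V\rangle\ge\lfloor T/N\rfloor\,\|Y_0\|^2/\varepsilon-C\ge c_1\varepsilon T-C.\qquad∎$$

## B Proof of Lemma 3

Let $\varepsilon=\|G-\hat G\|_1$. Define the filter $Hv=(Gv,KGv+v)$, and define $\hat H$ in the same way from $\hat G$. Then $\|H-\hat H\|_1\le C\varepsilon$. Let $g_k$ be a subgradient of $c_k$ at $(e_k,u_k)$. The regret against a policy $\pi$ is at most

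$$\langle g,H(v-v^\pi)\rangle-\tfrac\mu2\|H(v-v^\pi)\|_2^2,\tag{5}$$

where the last term is omitted in the convex case.

Write $\bar K=K_{fb}-K$, and let $G^{fb}$ be the filter in equation 2 with $K_{fb}$ in place of $K$. Equations 2 and 3 give

$$v^\pi=(I-\bar KG)^{-1}(\bar Kd+Lr),\qquad(I-\bar KG)^{-1}=I+\bar KG^{fb}.\tag{6}$$

Let $D_0$ be a constant bound on $\|d_k\|$. Let $\hat d_k$ be the projection of $x_k-(\hat Gv)_k$ onto the ball of radius $D_0+1$. Both controllers below have bounded $v_k$ by construction. Hence $x_k$ and $g_k$ are bounded, and $\|\hat d_k-d_k\|\le C\varepsilon$.

**Convex case.** By equation 6, $v_k^\pi=\sum_{j<k}M^\pi_j(d_{k-j},r_{k-j})$ with $\|M_j^\pi\|\le C\rho^j$. All such $M^\pi$ lie in a ball of constant radius for the norm $\|M\|^2=\sum_{j<T}\rho^{-j}\|M_j\|_F^2$. Define

$$Z_kM=\sum_{j<k}M_j(\hat d_{k-j},r_{k-j}),\qquad f_k(M)=\Big\langle g_k,\sum_{j<k}\hat H_jZ_{k-j}M\Big\rangle .$$

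By Cauchy–Schwarz, the linear maps $Z_k$ and $f_k$ have norm at most $C$.

The controller applies $v_k=Z_kM^{(k)}$. It obtains $M^{(k+1)}$ by a projected gradient step on $f_k$ over the ball, with step size $\eta=T^{-1/2}$. Telescoping $\|M^{(k)}-M^\pi\|^2$ gives

$$\sum_k\big(f_k(M^{(k)})-f_k(M^\pi)\big)\le C/\eta+C\eta T .$$

Since $\|M^{(k)}-M^{(k-j)}\|\le C\eta j$,

$$\big|\langle g_k,(\hat Hv)_k\rangle-f_k(M^{(k)})\big|\le C\eta\sum_jj\rho^j\le C\eta .$$

Finally, $\|Z_kM^\pi-v_k^\pi\|\le C\varepsilon$. Expression 5 is therefore at most $C(\sqrt T+\varepsilon T)$.

**Strongly convex case.** Let $C_3$ be a constant bound on $\|I+\bar KG^{fb}\|_1$. Let $\hat\Pi$ consist of the policies with gains of norm at most $\kappa$ and with $\|(I-\bar K\hat G)^{-1}\|_1\le2C_3$. For $\pi\in\hat\Pi$, simulate

$$\hat v^\pi=(I-\bar K\hat G)^{-1}(\bar K\hat d+Lr),\qquad s^\pi=\hat H\hat v^\pi .$$

These sequences are bounded. By the resolvent identity, they are $C$-Lipschitz in the gains, uniformly in time. Take a $1/T$-net $\mathcal N\subseteq\hat\Pi$ with $\log|\mathcal N|\le C\log T$.

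The controller keeps a distribution on $\mathcal N$, initially uniform, with expectation $\mathbb E_k$. It applies $v_k=\mathbb E_k\hat v_k^\pi$. Put $a_k^\pi=\mathbb E_ks_k^\pi-s_k^\pi$ and $W_k=\mathbb E_k\|a_k^\pi\|^2$. The weight of $\pi$ is multiplied by $\exp(\xi_k^\pi)$ and normalized, where

$$\xi_k^\pi=\eta\big(\langle g_k,a_k^\pi\rangle-\beta\|a_k^\pi\|^2\big).$$

Here $\beta\le1$ is a small constant fixed at the end of the proof, and $\eta$ is a sufficiently small multiple of $\beta$.

We have $|\xi_k^\pi|\le C\eta\|a_k^\pi\|\le1$ and $\mathbb E_ka_k^\pi=0$. The inequality $e^\xi\le1+\xi+\xi^2$ then gives $\log\mathbb E_ke^{\xi_k^\pi}\le-\eta(\beta-C\eta)W_k$. As each final weight is at most one, every $\pi\in\mathcal N$ satisfies

$$\sum_k\big(\langle g_k,a_k^\pi\rangle-\beta\|a_k^\pi\|^2\big)\le\frac{\log|\mathcal N|}\eta-(\beta-C\eta)\sum_kW_k .\tag{7}$$

Next we bound the lag $\delta_k=(\hat Gv)_k-\mathbb E_k(\hat G\hat v^\pi)_k$. It starts at zero and satisfies

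$$\delta_{k+1}=\hat A_K\delta_k+[\hat A\ \ \hat B]\,\mathbb E_{k+1}a_k^\pi,\qquad\|\mathbb E_{k+1}a_k^\pi\|=\frac{\|\mathbb E_k[a_k^\pi(e^{\xi_k^\pi}-1)]\|}{\mathbb E_ke^{\xi_k^\pi}}\le C\eta W_k .$$

Thus $\sum_k\|\delta_k\|\le C\eta\sum_kW_k$. Moreover, $(\hat H(v-\hat v^\pi))_k=a_k^\pi+(\delta_k,K\delta_k)$, and all these vectors are bounded. The negative term in equation 7 therefore absorbs the lag, and

$$\langle g,\hat H(v-\hat v^\pi)\rangle\le\frac{C\log T}\eta+\beta\|\hat H(v-\hat v^\pi)\|_2^2 .\tag{8}$$

By the Lipschitz property, equation 8 extends to all of $\hat\Pi$.

If $\varepsilon$ exceeds a small constant, the bound $\mathrm{Regret}\le CT$ proves the lemma. Otherwise the projection defining $\hat d$ is inactive, and a Neumann series shows that every benchmark policy lies in $\hat\Pi$. Equation 6 then gives

$$(I-\bar K\hat G)(\hat v^\pi-v^\pi)=\bar K(G-\hat G)(v-v^\pi).$$

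With $U=\|v-v^\pi\|_2$, it follows that $\|\hat v^\pi-v^\pi\|_2\le C\varepsilon U$. Also $\|H(v-v^\pi)\|_2\ge U/(1+\kappa)$. By equation 8, expression 5 is at most

$$C\eta^{-1}\log T+C\varepsilon\sqrt T\,U+(C\beta-c)U^2,$$

where $C$ and $c$ do not depend on $\beta$. Fix $\beta\le c/(2C)$ and maximize over $U$. The result is at most $C(\log T+\varepsilon^2T)$. ∎

## C Proof of Theorem 1

**Accuracy of the probes.** Let $\hat\theta$ be consistent after probe $i\ge m$. Put $\Delta=\hat G-G$ and $\varepsilon=\|\Delta\|_1$. Applying equation 2 to both plants gives $\|(\Delta v)_k\|\le2\kappa^2\kappa_w/\gamma$ at all recorded times.

At $j$ steps after impulse $t\le i$, with $1\le j\le2n$, this vector equals $\Gamma^t\Delta_j\iota_t$ plus a term of norm at most $\Gamma^{t-1}\varepsilon$. Hence

$$\|\Delta_j\iota_t\|\le\frac{2\kappa^2\kappa_w}{\gamma\,\Gamma^{t}}+\frac\varepsilon\Gamma .$$

Sum over $j$ and over the last $m$ probes. Lemma 1 and $2nmC_0=\Gamma/2$ give $\varepsilon\le\kappa^2\kappa_w\Gamma^{m-i}/\gamma+\varepsilon/2$. Thus

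$$\varepsilon\le C_1\kappa_w\Gamma^{-i}.\tag{9}$$

**Cost of probing.** Let $i$ now be the last probe begun. The true plant is always consistent, and the loop did not stop earlier. Together with $R\ge1$, this gives

$$(\Gamma^{i-1}/C_1)^q\le R(\theta).\tag{10}$$

Lines 2–5 last at most $Ci$ steps. Benchmark trajectories are bounded, so by Assumption 4 the regret at each such step is at most $C(1+\|(Hv)_k\|^q)$. Since $\|H\|_1\le C$, the total is at most

$$C\Big(i+\sum_{t\le i}\Gamma^{tq}\Big)\le CR(\theta).$$

**Cost of committing.** Suppose that $\hat\theta$ is selected. Since $R(\hat\theta)\ge1$, we have $\Gamma^i>C_1$, so $i>m$ and equation 9 applies. If $\varepsilon>0$, then

$$R(\hat\theta)<(\Gamma^i/C_1)^q\le(\kappa_w/\varepsilon)^q .$$

The first alternative in equation 4 fails, so the second holds. By equation 10,

$$\varepsilon^pT\le\max\{R(\theta),R(\hat\theta)\}\le\Gamma^qR(\theta).$$

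At the start of Line 6, the state has norm at most $1+\kappa^2/\gamma$. Restart each benchmark policy from this state, with earlier references set to zero. This changes its trajectory by at most $C\rho^j$ after $j$ steps, and its total cost by at most $C$. Lemma 3 now bounds the remaining regret by $C(R_0+\varepsilon^pT)\le CR(\theta)$. ∎

## D Proof of Theorem 2

We first record a standard change-of-measure estimate.

**Lemma 4** *Two sequential experiments have laws $\mathbb P$ and $\mathbb P'$. They use the same rules, except that observation $k$ has conditional density $f$ in the first and $f(\cdot-a_k)$ in the second, where $a_k$ is a function of the preceding record. Suppose that*

$$\int\sqrt{f(y)f(y-a)}\,dy\ge1-\mathcal I\|a\|^2\quad\text{for all }a.$$

*If $\sum_k\|a_k\|^2\le U$ on an event $E$ of the record, then $\mathbb P'(E)\ge\mathbb P(E)-\sqrt{2\mathcal IU}$.*

*Proof:* We may assume $\mathcal IU<1$. Set the shifts to zero from the first time that their running sum of squares would exceed $U$. This does not change $\mathbb P'(E)$.

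Let $\alpha_k$ be the integral above at $a=a_k$. Consider the law under which observation $k$ has density $\sqrt{f\,f(\cdot-a_k)}/\alpha_k$. With respect to it, the measure $\sqrt{d\mathbb P\,d\mathbb P'}$ has density $\prod_k\alpha_k\ge1-\mathcal IU$. Its total mass $M$ is thus at least $1-\mathcal IU$. The total variation distance is at most $\sqrt{1-M^2}\le\sqrt{2\mathcal IU}$. ∎

**Common construction.** Let $\delta>0$ be a small constant, and suppose that $R/\delta$ is not admissible. Then two plants at distance $\varepsilon$, with guarantees $R=R(\theta)\le R'=R(\theta')$, satisfy $R<\delta(\kappa_w/\varepsilon)^q$ and $R'<\delta\varepsilon^pT$. Consequently,

$$\varepsilon\le\varepsilon R^{1/q}\le\sqrt\delta\,\kappa_w,\qquad1\le R\le R'\le\delta\varepsilon^pT .\tag{11}$$

We construct one environment for each plant, with laws $\mathbb P$ and $\mathbb P'$. We will show that $\mathbb P'(\mathrm{Regret}>R')>1/4$, which is a contradiction.

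Take $\sigma,V,X,\varphi$ from Lemma 2, and let $r_k=(\sigma_k,0,\dots,0)$. This reference is periodic, so Assumption 3 holds. For $0\le\lambda\le1$, the policy $v=\lambda V$ belongs to the benchmark of both plants.

We write the costs in the variables $(x,v)$, which are affine in $(e,u)$. Define

$$\ell_k(x,v)=\langle(G^*\varphi)_k,v\rangle-\langle\varphi_k,x\rangle .$$

Its coefficients are bounded by $C$. Along any trajectory,

$$\sum_k\ell_k=\begin{cases}-\langle\varphi,d\rangle&\text{on plant }\theta,\\-\langle\varphi,d'\rangle-\langle\varphi,\Delta v\rangle&\text{on plant }\theta'.\end{cases}\tag{12}$$

We specify the disturbances through $d$ and $d'$. Let $h=\kappa_w/(4\kappa^2)$. On either plant, any sequence with $d_1=0$ and $\|d_k\|\le2h$ is produced by $w_k=d_{k+1}-A_Kd_k$, which satisfies Assumption 2. Write $[\cdot]$ for projection onto the ball of radius $h$.

Fix a symmetric density on the unit ball whose square root is smooth and compactly supported. Let $f$ be its rescaling to radius $h$. Lemma 4 applies with $\mathcal I=\frac12\int\|\nabla\sqrt f\|^2=C/\kappa_w^2$. Let $\nu_1=0$, and let $\nu_2,\nu_3,\dots$ be independent with density $f$.

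**Convex case.** Put

$$\Lambda_k=\frac{V_kX_k^\top}{\|X_k\|^2},\qquad\xi_k=[x_k-(Gv)_k],\qquad\bar v_k=\Lambda_k(x_k-\xi_k).$$

Then $\|\Lambda_k\|\le C$ and $\Lambda_kX_k=V_k$. Both $\xi_k$ and $\bar v_k$ are known before $u_k$ is chosen.

Let $\psi(t)=(1+t^2)^{q/2}-1$. For $t\ge0$ it is convex and increasing, with $\frac14\min\{t^2,t^q\}\le\psi(t)\le t^2$. Since $R\ge1$, separating the terms with $t_k>1$ shows that

$$\sum_k\psi(t_k)\le CR\quad\Longrightarrow\quad\sum_kt_k^2\le CR^{2/q}.\tag{13}$$

Both environments use the costs $c_k=\alpha(\ell_k+J_k)$, where

$$J_k(x,v)=\frac{c_1\varepsilon}4\|v\|+\psi\big((\|v\|-1)_+\big)+\psi\big(\|v-\Lambda_k(x-\xi_k)\|\big).$$

Assumption 4 holds for a small constant $\alpha$. The disturbances are given by $d_k=\nu_k$ on $\theta$. On $\theta'$, they are given by $d_1'=0$ and

$$d'_{k+1}=\nu_{k+1}-[y_k],\qquad y_k=\Delta_1\bar v_k+\sum_{j=2}^k\Delta_jv_{k+1-j}.$$

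Neither environment uses $u_k$ to choose $c_k$ or $w_k$.

*Step 1: low regret on $\theta$ limits probing.* Let $E$ be the event that $\xi_k=x_k-(Gv)_k$ for all $k$ and $\sum_kJ_k(x_k,v_k)\le R/\alpha$. On $\theta$, the first condition always holds, and the policy $v=0$ has $J_k=0$. By equation 12, $\mathrm{Regret}\ge\alpha\sum_kJ_k(x_k,v_k)$. Hence $\mathbb P(E)\ge3/4$. On $E$, equation 13 gives

$$\varepsilon\sum_k\|v_k\|\le CR,\qquad\sum_k(\|v_k\|-1)_+^2+\sum_k\|v_k-\bar v_k\|^2\le CR^{2/q}.\tag{14}$$

*Step 2: the plants are not distinguished.* The costs are the same functions of the record in both experiments. The observation $x_{k+1}-(Gv)_{k+1}$ equals $\nu_{k+1}$ on $\theta$. On $\theta'$ it equals $\nu_{k+1}+a_k$, where $a_k=(\Delta v)_{k+1}-[y_k]$.

On $E$, equations 11 and 14 give $\|y_k\|\le C\varepsilon R^{1/q}\le h$ for small $\delta$. Hence $a_k=\Delta_1(v_k-\bar v_k)$ and $\sum_k\|a_k\|^2\le C\delta\kappa_w^2$. Lemma 4 yields $\mathbb P'(E)\ge3/4-C\sqrt\delta$.

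*Step 3: the regret on $\theta'$ is large.* On $E$, the state $x^V=x+G'(V-v)$ of the policy $V$ satisfies

$$x^V-\xi=GV+\Delta(V-v).$$

We have $\|V_k-\Lambda_k(GV)_k\|\le C\rho^k$ and, by equation 14, $\|V-v\|_2^2\le C(T+R^{2/q})$. Therefore

$$\sum_kJ_k(x_k^V,V_k)\le\tfrac14c_1\varepsilon T+C+C\varepsilon^2(T+R^{2/q}).$$

By Lemma 2 and equation 14, $\langle\varphi,\Delta(V-v)\rangle\ge c_1\varepsilon T-C-CR$. The controller's own $J_k$ are nonnegative, so equations 11 and 12 give

$$\mathrm{Regret}\ge\alpha\big(\tfrac34c_1-C\sqrt\delta\big)\varepsilon T\quad\text{on }E.$$

For small $\delta$, this exceeds $R'$ with probability greater than $1/4$.

If a deterministic controller meets its bound on every fixed sequence, it meets it against every environment. This proves the claim for deterministic controllers.

**Strongly convex case.** Use $d=d'=\nu$ and

$$c_k=\alpha\ell_k+\frac{\alpha'}2\big(\|x\|^2+\|v\|^2\big),\qquad\alpha'=(1+\kappa)^2\mu .$$

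Both environments are oblivious. The map $(x,u)\mapsto(x,v)$ and its inverse have norm at most $1+\kappa$, so Assumption 4 holds for a small constant $\alpha$.

Let $y_k$ be any sequence determined before $\nu_k$ is drawn. Since $\nu_k$ is symmetric and $\|\nu_k\|\le1$, the process $\exp\sum_k(\langle y_k,\nu_k\rangle-\|y_k\|^2/2)$ is a supermartingale. Hence

$$\langle y,\nu\rangle\le\tfrac12\|y\|_2^2+5\quad\text{with probability at least }0.99.\tag{15}$$

On $\theta$, the regret against $v=0$ equals

$$\alpha'\big(\tfrac12\|v\|_2^2+\tfrac12\|Gv\|_2^2+\langle Gv,\nu\rangle\big).$$

By equation 15 with $y=-Gv$, the event $E=\{\|v\|_2^2\le CR\}$ has $\mathbb P(E)\ge0.74$. On $\theta'$, the observation $x_{k+1}-(Gv)_{k+1}$ is shifted by $a_k=(\Delta v)_{k+1}$. On $E$ we have $\sum_k\|a_k\|^2\le C\delta\kappa_w^2$, so $\mathbb P'(E)\ge0.74-C\sqrt\delta$.

On $\theta'$, compare with the policy $\lambda V$. Apply equation 15 to $y=-G'v$ and to $y=\lambda G'V$. On $E$, outside an event of probability $0.02$, equation 12 gives

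$$\mathrm{Regret}\ge\alpha\lambda c_1\varepsilon T-C\varepsilon\sqrt{TR}-C\lambda^2T-C .$$

Take $\lambda$ to be a small constant multiple of $\varepsilon$. By equation 11, the right side is at least $(c-C\sqrt\delta)\varepsilon^2T$. For small $\delta$, this exceeds $R'$ with probability greater than $1/4$. ∎

## E Proof of Theorem 3

For the upper bound, replace $H$ and $\hat H$ by the filters that stack two consecutive outputs. The convex part of Appendix B and the cost estimate in Appendix C use only their exponential decay and $\|H-\hat H\|_1\le C\varepsilon$. The first step of Line 6 adds at most $C$, by the choice of $C_2$.

For the lower bound, let $Q=1+\log_2T$. If $Q^3R/\delta$ is not admissible, some pair satisfies equation 11 and also

$$Q^3\varepsilon^2R^{2/q}\le\delta\kappa_w^2.\tag{16}$$

Keep $r$, $\ell_k$ and $h$ from Appendix D. Put $\tilde v_k=v_k/\sigma_k$, with $\tilde v_k=0$ for $k\le0$. Use the fixed costs $\alpha(\ell_k+J_k)$, where

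$$J_k=\frac{c_1\varepsilon}4\|v_k\|+\|\tilde v_k-\tilde v_{k-1}\|+\psi\big((\|\tilde v_k\|-1)_+\big).$$

Let $E=\{\sum_kJ_k\le R/\alpha\}$. As in Step 1, $\mathbb P(E)\ge3/4$. The policy $V$ has $\sum_kJ_k\le c_1\varepsilon T/4+1$. As in Step 3, on $\theta'$ the event $E$ implies

$$\mathrm{Regret}\ge\alpha\big(\tfrac34c_1\varepsilon T-C-CR\big)>R'.$$

It remains to choose oblivious disturbances for which $\mathbb P'(E)>1/4$.

For $k\ge2$, let $2^j$ be the largest power of two dividing $\lceil(k-1)/N\rceil$, and put $k^-=k-2^jN$. On both plants, let

$$d_k=d_{k^-}+\nu_k,\qquad d_k=0\ \text{ for }k\le1,$$

where the $\nu_k$ are now independent Gaussians with covariance $(c_2h/Q)^2I$. Each $d_k$ is a sum of at most $Q$ of them. For small $c_2$, a union bound gives $\max_k\|d_k\|\le h$ with probability at least $0.99$. The environments use $[d_k]$. We analyze the unprojected process, at a cost of $0.01$ in each probability.

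Apply Lemma 4 to the observations $(x-Gv)_k-(x-Gv)_{k^-}$, with all sequences zero at nonpositive times. Here $\mathcal I=CQ^2/\kappa_w^2$, and the shifts are

$$a_k=(\Delta v)_k-(\Delta v)_{k^-}.$$

Split $v=v^\circ+v^\times$, where $v_k^\circ$ is $\sigma_k$ times the projection of $\tilde v_k$ onto the unit ball. On $E$, the periodicity of $\sigma$ and equation 13 give

$$\sum_k\|v_k^\circ-v_{k-N}^\circ\|\le CR,\qquad\|v^\times\|_2^2\le CR^{2/q}.$$

Consider first $y=\Delta v^\circ$. It satisfies $\|y_k\|\le\varepsilon$ and $\sum_k\|y_k-y_{k-N}\|\le C\varepsilon R$. Within one residue class modulo $N$, the intervals $(k^-,k]$ of a given length are disjoint, and there are at most $Q$ lengths. Hence

$$\sum_k\|y_k-y_{k^-}\|^2\le2\varepsilon Q\sum_k\|y_k-y_{k-N}\|\le CQ\varepsilon^2R .$$

For $y=\Delta v^\times$, each index equals $k^-$ for at most $Q$ values of $k$. The same sum is thus at most $2(1+Q)\varepsilon^2\|v^\times\|_2^2$.

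Together with equation 16, these bounds give $\mathcal I\sum_k\|a_k\|^2\le C\delta$ on $E$. Therefore $\mathbb P'(E)\ge0.73-C\sqrt\delta>1/4$. ∎

## F Proofs of the Corollaries

*Corollary 1:* If $\varepsilon(\theta)\le c\,\varepsilon_{\rm nom}$, the first alternative in equation 4 fails for the profile $CR$ and the pair $\theta_0,\theta$. Theorem 2 gives part 1.

For part 2, let $R(\theta)=R_{\rm nom}+\varepsilon(\theta)^pT$ if $\varepsilon(\theta)\le2\varepsilon_{\rm nom}$, and $R(\theta)=R_*$ otherwise. We check that $4R$ is admissible.

- If both plants are within $2\varepsilon_{\rm nom}$ of $\theta_0$, the triangle inequality gives the second alternative.
- If both values are at least $R_*$, equation 4 holds, because one of its thresholds is at most $R_*$.
- Otherwise, one plant is beyond $2\varepsilon_{\rm nom}$ and the other is within $\varepsilon_*\le\varepsilon_{\rm nom}$. Their distance is at least $\varepsilon_{\rm nom}$, so the first alternative holds.

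Theorem 1 gives part 2. The final claim follows because $R_{\rm nom}\le R_*\le\varepsilon_{\rm nom}^pT$, and a connected set contains a plant at each intermediate distance. ∎

*Corollary 2:* A constant profile is admissible exactly when it is at least the stated supremum, so Theorems 1 and 2 give the formula. On a connected set, the distances fill $[0,D)$. ∎

*Corollary 3:* Suppose that $\mathcal S=\{\theta_1,\theta_2,\dots\}$. Choose $T_j$ so that $R_0\ge(\kappa_w/\operatorname{dist}(\theta_i,\theta_j))^q$ for all $i<j$ and all $T\ge T_j$. Let $R_T(\theta_j)=R_0$ for $T\ge T_j$, and $R_T(\theta_j)=R_0+CT$ otherwise. For $i<j$, the first alternative holds if $T\ge T_j$, and the second holds if not. Theorem 1 gives statement 2. Statement 3 follows from statement 2, since $R_0=o(R_*)$ for $q>1$.

Now assume statement 3, and let $C$ be the constant of Theorem 2. Then $\mathcal S$ is the union of the sets

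$$\mathcal S_j=\{\theta:\ CR_T(\theta)\le R_*(T)/4\ \text{ for all }T\ge j\},\qquad j\ge3.$$

Suppose that two plants of $\mathcal S_j$ are at distance $0<\varepsilon\le\varepsilon_*(j)$. Choose $T\ge j$ with $\varepsilon_*(T+1)<\varepsilon\le\varepsilon_*(T)$. Both thresholds in equation 4 are then at least $R_*(T)/2$, which contradicts Theorem 2.

Thus $\mathcal S_j$ is $\varepsilon_*(j)$-separated. By Lemma 1, $\mathcal P$ is totally bounded, so each $\mathcal S_j$ is finite and $\mathcal S$ is countable. ∎
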